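# Markov games with many players: Playing close to a correlated equilibrium in every episode

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator who learns an unknown game explores through its recommendations, and the players will follow these only if they gain little by deviating. We study this problem in episodic general-sum Markov games with $n$ players, $A$ actions per player, $S$ states and horizon $H$, under bandit feedback. Every executed policy is charged its correlated equilibrium gap. Over $T$ episodes, known algorithms make the gaps sum either to $\sqrt T$ times a factor exponential in $n$, or to $T^{2/3}$ times a polynomial factor. We show that a mediator using general, history-dependent policies faces no such trade-off. We give an efficient algorithm whose policy has gap $\widetilde O(\mathrm{poly}(n,A,S,H)/\sqrt t)$ in every episode $t$, and whose regret is therefore $\widetilde O(\mathrm{poly}(n,A,S,H)\sqrt T)$. The exponent $1/2$ is optimal. To our knowledge the result is new even for normal-form games. The proof treats the gap as an $\ell^\infty$-norm of relative losses, and turns the lower bound argument of Shang, Shao and Qian for such losses into an exploration rule.

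## 1 Introduction

In a Markov game, several players act on a common state and each collects its own rewards (Shapley, 1953). A mediator, such as a routing service or a market platform, can coordinate them by private recommendations. The recommendations form a correlated equilibrium (CE) if nobody gains by disobeying (Aumann, 1974). When the game is unknown, the mediator must learn it from the play that it recommends. It then matters how far from equilibrium the recommendations are *during* learning.

Call the gain from a player's best deviation its relative loss. The equilibrium gap is the $\ell^\infty$-norm of the vector of relative losses. Shang et al. (2020) studied this kind of objective in bandits with vector losses. They observed that a mixture of arms can be much better than any single arm, and that mixing still cannot make all exploration cheap. By averaging two coordinates with coefficients $2/3$ and $1/3$, they showed that each pull of a certain informative arm costs a constant, whatever else is pulled. This forces regret $\Omega(T^{2/3})$.

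Table 1 shows both effects in a game. Each joint action in the first two rows has gap $1$, but their uniform mixture has gap $0$, so they can be sampled for free. The third row is different. Averaging the deviations $3\to1$ and $3\to2$ shows that any distribution with mass $q$ on that row has gap at least $q/2$.

*Table 1: Rewards of the row player and the column player.*

| | column 1 | column 2 |
|---|---|---|
| row 1 | $(1,0)$ | $(0,1)$ |
| row 2 | $(0,1)$ | $(1,0)$ |
| row 3 | $(0,0)$ | $(0,0)$ |

A convex combination of deviations thus puts a *price* on an arm. We use the converse, which follows from linear programming duality. Consider the combinations that charge every earlier arm a nonnegative amount. If none of them charges a new arm more than $w$, then the new arm can be mixed with the earlier ones so that one sample of it costs at most $w$. In a game, we can choose the arms so that an arm of price $w$ only needs to be estimated to an accuracy proportional to $w$. Its total cost is then of order $1/w$ instead of $1/w^2$. This is the difference between $\sqrt T$ and $T^{2/3}$.

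**Related work.** Liu et al. (2021) obtain CE regret $\widetilde O(\sqrt{H^4S^2A^nT})$ by optimism over joint actions. The factor $A^n$ is known as the curse of multiagents. V-learning removes it from the sample complexity (Jin et al., 2021; Song et al., 2022; Mao and Başar, 2023). It outputs a history-dependent $\varepsilon$-CE after $\widetilde O(H^5SA^2/\varepsilon^2)$ episodes, but the gaps of the policies that it executes are not controlled. Committing to its output gives regret of order $T^{2/3}$. This split between the two families of algorithms already appears, for two players, in Table 1 of Liu et al. (2021). We know of no algorithm that has both $\sqrt T$ regret and polynomial dependence on $n$, even for $H=1$.

Several related guarantees measure something else. Wang et al. (2023) and Cui et al. (2023) bound the sum of the gaps of the iterates of an outer loop, without charging the exploration episodes inside each iteration. Gai and Shi (2026) give a bound in terms of iterations for robust games, under their own interaction model. Erez et al. (2023) bound a swap regret in which gains and losses from different episodes can cancel. The last-iterate results under bandit feedback of Fiegel et al. (2026) and Hait et al. (2026) concern two-player zero-sum games.

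We borrow several tools. The game between a weight player and a coordinate player, run on confidence bounds, follows Shang et al. (2020). Answering a mixed deviation with its stationary distributions is due to Hart and Schmeidler (1989). Papadimitriou and Roughgarden (2008) combined this with the ellipsoid method, for known payoffs. Agarwal et al. (2011) balance the accuracy of a noisy cut against its regret in convex bandits. For $H>1$ we also use:

- backward sweeps with stored exploration policies (Daskalakis et al., 2023);
- the fact that incentives depend on future play only through its values (Abreu et al., 1990);
- barycentric spanners (Awerbuch and Kleinberg, 2004).

Finally, hiding rare exploration inside a good policy is standard in incentivized exploration (Mansour et al., 2015).

**Contributions.**

- We solve one stage of a game to accuracy $\varepsilon$ with samples whose prices sum to $\widetilde O(\mathrm{poly}(n,A,H)/\varepsilon)$.
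- We show how to collect these samples deep inside a Markov game without disturbing the incentives at earlier steps. No reachability assumption is needed.
- We obtain an algorithm whose gap is $\widetilde O(\sqrt{n^8A^9S^3H^7/t})$ simultaneously in all episodes $t$ (Theorem 13). This gives $\sqrt T$ regret without the curse of multiagents, for correlated and coarse correlated equilibria.

**Outline.** Section 2 defines the model. Section 3 treats a single stage, and Section 4 treats the whole game. Section 5 discusses the limits of the result.

## 2 Problem formulation

There are $n$ players, each with action set $[A]$, where $A\ge2$. The state space is $[S]$. An episode has $H$ steps and starts at a fixed state $s_1$. If the joint action $a\in[A]^n$ is played at step $h$ in state $s$, then a reward vector $r\in[0,1]^n$ and a next state $s'$ are drawn from an unknown law that depends only on $(h,s,a)$.

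### 2.1 Some notations

We write $\Sigma_K$ for the probability simplex on $[K]$ and call its elements weights. An *arm* is a product distribution $x=x_1\otimes\cdots\otimes x_n$ on joint actions, where each $x_i\in\Sigma_A$ is a row vector. The notation $O(\cdot)$ hides absolute constants only.

Let $\mathcal D$ be the set of tuples $\mu=(\mu_1,\dots,\mu_n)$ of row-stochastic $A\times A$ matrices. These are the mixed deviations. With the off-diagonal entries as coordinates, $\mathcal D$ is a polytope of dimension $d\triangleq nA(A-1)\ge2$, and
$$[0,1/A]^d\subseteq\mathcal D\subseteq[0,1]^d .$$

### 2.2 Regret minimization

We use the definitions of Jin et al. (2021). A *policy* $\pi$ recommends a joint action at each step, as a function of the history of the episode and of private randomness. A *strategy modification* $\phi_i$ replaces the recommendation to player $i$ by an action that may depend on that recommendation, on the current state, and on all past states and joint actions. Let $V_i(\pi)$ be the expected total reward of player $i$, and let $V_i(\phi_i\diamond\pi)$ be the same quantity under the modification.

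Before episode $t$, the algorithm chooses a policy $\pi_t$ from its past observations. It executes $\pi_t$ and observes the states, actions and rewards of that episode.

**Definition 1 (gap and regret).**
$$\operatorname{Gap}(\pi)\triangleq\max_{i\in[n]}\max_{\phi_i}\big(V_i(\phi_i\diamond\pi)-V_i(\pi)\big),\qquad R(T)\triangleq\sum_{t=1}^T\operatorname{Gap}(\pi_t).$$

Every episode is charged, and every term is nonnegative. The coarse correlated gap allows fewer deviations, so our upper bounds apply to it as well.

### 2.3 Plans and certificates

Our policies are built recursively. A *plan* at step $H+1$ is empty. A plan $\sigma$ at $(h,s)$ is a distribution over finitely many branches. A branch consists of an arm $x$ and of a plan $\sigma_{s'}$ at $(h+1,s')$ for each state $s'$. To execute $\sigma$, the mediator draws a branch, recommends $a\sim x$, observes $s'$, and continues with $\sigma_{s'}$. A mixture of plans at $(h,s)$ is again a plan, and a plan at $(1,s_1)$ is a policy.

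Set $V_i=U_i=0$ for the empty plan, and define
$$V_i(\sigma)\triangleq\mathbb E\big[r_i+V_i(\sigma_{s'})\big],\qquad U_i(\sigma)\triangleq\max_{\varphi:[A]\to[A]}\mathbb E^{\varphi}\big[r_i+U_i(\sigma_{s'})\big].$$
Both expectations include the draw of the branch. Under $\mathbb E^\varphi$, the joint action played is $(\varphi(a_i),a_{-i})$.

**Definition 2 (certificate).** A pair $(v,\gamma)\in\mathbb R^n\times\mathbb R_+$ *certifies* $\sigma$ if
$$U_i(\sigma)\le v_i\quad\text{and}\quad V_i(\sigma)\ge v_i-\gamma\qquad\text{for all }i\in[n].$$
We call $\gamma$ the *slack*.

**Lemma 3.** (a) A plan at $(1,s_1)$ that has a certificate with slack $\gamma$ has gap at most $\gamma$. (b) A mixture of certified plans is certified by the same convex combination of their certificates.

*Proof.* Suppose that after each step, player $i$ is told which branch was drawn. This can only help the player. The player then knows the current plan, and given that plan, the past has no further influence on the game or on the recommendations. By backward induction, the best value that the player can obtain is $U_i$. This proves (a). Part (b) holds because $V_i$ is linear under mixing, and $U_i$ is a maximum of linear functions. ∎

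## 3 Solving one stage

In this section we fix a pair $(h,s)$, an accuracy $\varepsilon\in(0,1/8]$ and a confidence level $\delta\in(0,1)$. We put
$$L\triangleq C_0\log\frac{2nASH}{\delta\varepsilon}$$
for a sufficiently large absolute constant $C_0$.

For each next state $s'$ we are given a continuation plan with a certificate $(v_{s'},\gamma_{s'})$, where
$$v_{s'}\in[0,2(H-h)]^n,\qquad\bar\gamma\triangleq\max_{s'}\gamma_{s'}\le9H.\tag{1}$$

A *sample* of an arm $x$ is a triple $(a,r,s')$ obtained by playing $a\sim x$ at $(h,s)$. It yields the numbers $Y_i\triangleq r_i+v_{s',i}\in[0,2(H-h)+1]$ and $Z\triangleq\gamma_{s'}\in[0,\bar\gamma]$. Let $Q^x_i(b)$ be the mean of $Y_i$ when player $i$ plays $b$ and the others follow $x_{-i}$. Let $z^x$ be the mean of $Z$ under $x$.

### 3.1 A minimax game

**Confidence bounds.** After $N$ samples of $x$, we form the intervals
$$\frac1{Nx_i(b)}\sum_{m=1}^NY_i^{(m)}\mathbf 1\{a_i^{(m)}=b\}\ \pm\ 5H\sqrt{\frac L{Nx_i(b)}},\qquad\frac1N\sum_{m=1}^NZ^{(m)}\ \pm\ 7H\sqrt{\frac LN}.$$
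We clip their endpoints to the ranges of $Y_i$ and $Z$ given above, and call the results $Q_i^\pm(b)$ and $z^\pm$. If $Nx_i(b)<L$, the first interval is replaced by the whole range. If $N=0$, so is the second. An interval is *valid* if it contains $Q_i^x(b)$, respectively $z^x$.

Since $\sum_b\sqrt{x_i(b)}\le\sqrt A$, we always have
$$0\le\sum_i\langle x_i,Q_i^+-Q_i^-\rangle+z^+-z^-\le\frac\beta{\sqrt{\max(N,1)}},\qquad\beta\triangleq24nH\sqrt{AL}.\tag{2}$$

**The game.** Given arms $x^1,\dots,x^K$ with their intervals, one side picks a weight $\omega\in\Sigma_K$ and the other picks a deviation $\mu\in\mathcal D$. To arm $k$ we attach an affine function and a tolerance:
$$g_k(\mu)\triangleq\sum_i\Big(\langle x_i^k\mu_i,Q_{k,i}^+\rangle-\langle x_i^k,Q_{k,i}^-\rangle\Big)+z_k^+-z_k^-,\qquad\tau_k\triangleq\varepsilon+\frac{z_k^-}H.$$
Let $\sigma(\omega)$ be the plan that draws arm $k$ with probability $\omega_k$ and then follows the given continuation plans. Define
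$$v_i(\omega)\triangleq\max_{\mu_i}\sum_k\omega_k\langle x_i^k\mu_i,Q^+_{k,i}\rangle,\qquad\gamma(\omega)\triangleq\max_{\mu\in\mathcal D}\sum_k\omega_kg_k(\mu)+\sum_k\omega_kz_k^-.$$

**Shallow cuts.** For an ellipsoid $E\subset\mathbb R^d$ with center $c$, let $E^\circ\triangleq c+(E-c)/(2d)$. We use the standard shallow-cut update (see Bland et al., 1981). If a closed half-space does not contain $E^\circ$, then its intersection with $E$ lies in an explicit ellipsoid $E'$ with
$$\frac{\operatorname{vol}E'}{\operatorname{vol}E}=\frac{2d+1}{2d+2}\left(\frac{d^2-1/4}{d^2-1}\right)^{(d-1)/2}\le\exp\Big(-\frac1{8(d+1)}\Big).\tag{3}$$

Algorithm 1, which we call Priced Cuts (`PC`), does not play episodes itself. It requests samples, and Section 4 explains how the requests are served.

> **Algorithm 1: `PC`**
>
> 1. Set $K=0$ and $P=\mathcal D$. Let $E$ be the ball of radius $\sqrt d$ around the origin.
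> 2. While some inequality defining $P$ fails somewhere on $E^\circ$, update $E$ by (3) using that inequality.
> 3. Increase $K$ by one. Let $c=(c_1,\dots,c_n)\in P$ be the center of $E$. Create an arm $x^K$ with no samples, where $x_i^K$ is a stationary distribution of $c_i$, that is, $x_i^Kc_i=x_i^K$.
> 4. **Stop.** If some $\omega\in\Sigma_K$ satisfies $\max_{\mu\in\mathcal D}\sum_k\omega_kg_k(\mu)\le\sum_k\omega_k\tau_k$, return $\omega$.
> 5. Compute the *price* $w=\max_{\mu\in P}g_K(\mu)$.
> 6. **Cut.** If $w>(2d+1)g_K(c)$, freeze the intervals of arm $K$, replace $P$ by $P\cap\{g_K\ge0\}$, and go to line 2.
> 7. **Request.** Find $y\in\mathbb R_+^K$ with $y_K=1$ such that
> $$\sum_ky_kg_k(\mu)\le w\qquad\text{for all }\mu\in\mathcal D.\tag{4}$$
> Request a sample of arm $K$ under the weight $\omega=y/\|y\|_1$. If the request is granted, update the intervals of arm $K$ and go to line 4. If it is refused, abort.

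At line 5 we have $P=\{\mu\in\mathcal D:g_k(\mu)\ge0\text{ for }k<K\}$, and this set contains $c$. The multipliers in (4) therefore exist by linear programming duality.

### 3.2 Analysis of `PC`

We first check that every weight comes with a certificate.

**Lemma 4.** If all intervals are valid, then $(v(\omega),\gamma(\omega))$ certifies $\sigma(\omega)$ for every weight $\omega$. This remains true if the continuation plans are replaced by any other plans with the same certificates.

*Proof.* Given the arm, the recommendations to different players are independent. The certificates of the continuation plans thus give
$$U_i(\sigma(\omega))\le\max_{\mu_i}\sum_k\omega_k\langle x_i^k\mu_i,Q_i^{x^k}\rangle\le v_i(\omega)$$
and
$$V_i(\sigma(\omega))\ge\sum_k\omega_k\big(\langle x_i^k,Q_i^{x^k}\rangle-z^{x^k}\big)\ge\sum_k\omega_k\big(\langle x_i^k,Q_{k,i}^-\rangle-z_k^+\big).$$
The maximum over $\mathcal D$ separates across players, so
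$$\gamma(\omega)=\sum_i\Big[v_i(\omega)-\sum_k\omega_k\langle x_i^k,Q^-_{k,i}\rangle\Big]+\sum_k\omega_kz_k^+.$$
Each bracket is nonnegative, as one sees by taking $\mu_i$ to be the identity. Keeping only the $i$-th bracket gives $V_i(\sigma(\omega))\ge v_i(\omega)-\gamma(\omega)$. The continuation plans entered this argument only through their certificates. ∎

The next lemma justifies the word "price". A requested weight yields a sample of arm $K$ with probability $\omega_K$, and its slack is proportional to $w\,\omega_K$.

**Lemma 5.** Whenever the test in line 4 fails, there is $\mu^\circ\in\mathcal D$ with $g_k(\mu^\circ)>\tau_k$ for all $k\le K$. Every request satisfies
$$w\ge\varepsilon\qquad\text{and}\qquad\gamma(\omega)+\varepsilon\le2Hw\,\omega_K.\tag{5}$$
A returned weight satisfies
$$\gamma(\omega)\le\varepsilon+\Big(1+\frac1H\Big)\sum_k\omega_kz_k^-.\tag{6}$$

*Proof.* If the test fails, then $\min_\omega\max_\mu\sum_k\omega_k(g_k(\mu)-\tau_k)>0$, and the minimax theorem gives $\mu^\circ$.

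Evaluating (4) at $\mu^\circ$ shows that $\sum_ky_k\tau_k\le w$. In particular, $w\ge\tau_K\ge\varepsilon$. Since $y=\omega/\omega_K$ and $z_k^-+\varepsilon\le H\tau_k$, we obtain
$$\frac{\gamma(\omega)+\varepsilon}{\omega_K}=\max_{\mu\in\mathcal D}\sum_ky_kg_k(\mu)+\sum_ky_k(z_k^-+\varepsilon)\le w+Hw\le2Hw.$$
Inequality (6) follows from the stopping test and the definitions of $\gamma(\omega)$ and $\tau_k$. ∎

**Lemma 6.** Whatever samples it receives, `PC` makes $O(d^2L)$ ellipsoid updates and creates $O(d^2L)$ arms. The prices of its requests sum to
$$O\big(n^6A^9H^2L^2/\varepsilon\big).$$

*Proof.* We first bound the volume of $P$ from below. Just after a cut, the point $\mu^\circ$ of Lemma 5 satisfies $g_k(\mu^\circ)>\varepsilon$ for all $k\le K$. Moreover, $g_k\ge-2nH$ on $\mathcal D$. With $\eta=\varepsilon/(3nH)$ we have $(1-\eta)\varepsilon-2nH\eta\ge0$, and hence
$$(1-\eta)\mu^\circ+\eta\mathcal D\subseteq P.$$
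So $\operatorname{vol}P\ge(\eta/A)^d$ at all times. The ellipsoid always contains $P$, and its initial volume is at most $(2\sqrt d)^d$. By (3), the number of updates is at most
$$8d(d+1)\log\big(6\sqrt d\,nAH/\varepsilon\big)=O(d^2L).$$

Next, every cut causes at least one update. Indeed, at a cut we have $\max_Eg_K\ge w>(2d+1)g_K(c)$, so
$$\min_{E^\circ}g_K=g_K(c)-\frac{\max_Eg_K-g_K(c)}{2d}<0.$$
There are therefore $O(d^2L)$ arms.

Finally, consider one arm $K$. Because $x_i^Kc_i=x_i^K$, the value $g_K(c)$ is exactly the quantity bounded in (2). Put $B=(2d+1)\beta$. A request is made only when the test in line 6 fails. A request made after $N$ samples thus has
$$\varepsilon\le w\le B/\sqrt{\max(N,1)}.$$
This forces $N\le B^2/\varepsilon^2$, and the prices paid for this arm sum to at most $B+2B^2/\varepsilon\le3B^2/\varepsilon$. We multiply by the number of arms, and use $B^2=O(d^2n^2AH^2L)$ and $d\le nA^2$. ∎

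**Normal-form games.** If $H=1$, a request can be served by playing $\sigma(\omega)$ until arm $K$ is drawn. By (5), the gaps incurred while waiting sum to at most $2w$ in expectation, as long as the intervals are valid. So `PC` finds an $\varepsilon$-CE at a total cost of order $1/\varepsilon$, although it may use order $1/\varepsilon^2$ samples.

## 4 Regret minimization

### 4.1 Worst-case lower bound

For $n=S=H=1$, the quantity $R(T)$ is the pseudo-regret of a stochastic $A$-armed bandit. For $T\ge A$, every algorithm has $\mathbb E[R(T)]=\Omega(\sqrt{AT})$ on some Bernoulli instance (Auer et al., 2002). Hence $1/2$ is the best possible exponent, both for the regret and for the gap in each episode. We now attain it.

### 4.2 Serving the requests

For $h>1$ there is a new obstacle. To serve a request at $(h,s)$, we need a policy of small gap that reaches $(h,s)$ and then follows the requested plan. This changes the value of $(h,s)$, and so it changes the incentives at earlier steps. Solving the earlier steps again after each such change would make the cost exponential in $H$.

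We avoid this by mixing the requested plan with older plans, in such a way that the certificate at $(h,s)$ stays exactly the same. When this is impossible, the requested plan enlarges the stock of older plans. A determinant argument shows that the stock can be enlarged only a few times.

**Levels.** Consider a request at $(h,s)$, and write $\sigma=\sigma(\omega)$, $v=v(\omega)$ and $\gamma=\gamma(\omega)$. Its *level* $\lambda$ is the smallest element of $\{2H,H,H/2,\dots\}$ that is at least $\min(\gamma+\varepsilon,2H)$. Thus
$$\varepsilon\le\lambda\le2(\gamma+\varepsilon).\tag{7}$$

**Frames.** A *frame* for $(h,s,\lambda)$ consists of plans $\rho^0,\dots,\rho^n$ at $(h,s)$ and affinely independent vectors $u^0,\dots,u^n\in\mathbb R^n$. The pair $(u^\ell,\lambda)$ is meant to certify $\rho^\ell$. We write $\bar\rho$ for the uniform mixture of the plans, and $\bar u$ for the average of the vectors. At most one frame is stored for each triple $(h,s,\lambda)$.

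A request *fits* if a frame is stored for its triple and
$$v=\sum_\ell\xi_\ell u^\ell\qquad\text{with}\quad\sum_\ell\xi_\ell=1\quad\text{and}\quad\max_\ell|\xi_\ell|\le2.$$
In that case we put $\alpha=1/(2n+2)$ and form the plan
$$\sigma'\triangleq\alpha\sigma+\sum_{\ell=0}^n\Big(\frac1{n+1}-\alpha\xi_\ell\Big)\rho^\ell.\tag{8}$$
The coefficients are nonnegative and sum to one. The same combination of $v,u^0,\dots,u^n$ equals $\bar u$.

A request that does not fit produces a *candidate frame*, as follows.

- If no frame is stored, the candidate has $\rho^\ell=\sigma$ for all $\ell$. Its vectors are $u^0=v$ and $u^\ell=v+\varepsilon e_\ell$ for $\ell\in[n]$, where $e_\ell$ is the $\ell$-th basis vector.
- Otherwise we pick $\ell$ with $|\xi_\ell|>2$. The candidate is a copy of the stored frame in which $(\rho^\ell,u^\ell)$ is replaced by $(\sigma,v)$.

**Sweeps and hosts.** A *sweep* assigns to each pair $(h,s)$ a plan $\sigma_{h,s}$, a tentative certificate $(v_{h,s},\gamma_{h,s})$, and a label, which is either *solved* or *blocked*. At step $H+1$ the plans are empty and the certificates are zero. We write $\Gamma\triangleq\gamma_{1,s_1}$. For a blocked pair, $p_{h,s}$ denotes the probability that it is the first blocked pair visited under $\sigma_{1,s_1}$.

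Each stored frame comes with a *host*. This is an earlier sweep in which $(h,s)$ was blocked and was assigned $(\bar\rho,\bar u,\lambda)$. To *insert* $\sigma'$ into the host, we put $\sigma'$ in place of $\bar\rho$ at $(h,s)$. Each solved pair of the host keeps its arms and its weight, and continues with the updated plans of the next step. The plans at the other blocked pairs are left untouched. The result is a new plan at $(1,s_1)$.

**Phases and dilution.** The algorithm runs in phases with $\varepsilon=2^{-3},2^{-4},\dots$. Each phase has a *fallback* policy $\pi^-$. In the first phase it is the uniformly random policy. Let $\pi$ be the plan at $(1,s_1)$ of a sweep with $\Gamma>6H\varepsilon$, possibly after an insertion. To *play $\pi$ diluted* is to execute, for one episode, the policy
$$(1-\theta)\pi^-+\theta\pi,\qquad\theta\triangleq H\varepsilon/\Gamma.\tag{9}$$

Algorithm 2 describes one phase of the resulting method, which we call Hosted Play (`HP`).

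> **Algorithm 2: one phase of `HP`**
>
> Start with no stored frames, and repeat the following steps.
>
> 1. **Sweep.** For $h=H,\dots,1$ and each state $s$, run `PC` at $(h,s)$ with the plans and certificates that this sweep assigned to step $h+1$.
>    - If a request fits, insert the plan (8) into the host of its frame. Play the result diluted until an episode is *successful*, and hand the triple $(a,r,s')$ from step $h$ of that episode to `PC`. An episode is successful if $\pi$ is drawn in (9), the first blocked pair of the host to be visited is $(h,s)$, the plan $\sigma$ is drawn in (8), and $\sigma$ draws arm $K$.
>    - If a request does not fit, refuse it. Label $(h,s)$ blocked, and assign to it the triple $(\bar\rho,\bar u,\lambda)$ of the candidate frame.
>    - If `PC` returns $\omega$, label $(h,s)$ solved, and assign to it $(\sigma(\omega),v(\omega),\gamma(\omega))$.
> 2. **Test.** If $\Gamma\le6H\varepsilon$, end the phase. The next fallback is $\sigma_{1,s_1}$.
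> 3. **Select.** Play $\sigma_{1,s_1}$ diluted until it has been drawn $M=\lceil120SH^2L/\Gamma\rceil$ times. Let $\hat p_{h,s}$ be the empirical value of $p_{h,s}$ over these $M$ episodes. Choose a blocked pair that maximizes $\hat p_{h,s}\gamma_{h,s}$. Store its candidate frame, with this sweep as host, in place of any previous frame for that triple.

### 4.3 Analysis of `HP`

Lemmas 7 to 11 concern a single phase. The first two hold whatever is observed.

**Lemma 7.** Condition (1) holds in every call to `PC`. All vectors of frames at step $h$ lie in $[0,2(H-h+1)]^n$. Every sweep has $\Gamma\le9H$, and the phase contains at least one episode.

*Proof.* By clipping, every vector $v(\omega)$ at step $h$ lies in $[0,2(H-h)+1]^n$. A frame vector is such a vector, with at most $\varepsilon$ added to one coordinate. This proves the claims about vectors.

A blocked pair has slack at most $2H$. By (6), a solved pair has slack at most $\varepsilon+(1+1/H)\bar\gamma$. By backward induction, all slacks are at most $e(2H+H\varepsilon)\le9H$. The same induction gives $\Gamma\le eH\varepsilon$ if no pair is blocked, so step 3 always has a pair to choose.

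In the first sweep no frame is stored. The first arm at $(1,s_1)$ has no samples, so $g_1$ is a constant that is at least $2H-1\ge H$, while $\tau_1=\varepsilon$. Hence `PC` makes a request, which is refused. Then $\Gamma\ge H>6H\varepsilon$, and step 3 plays an episode. ∎

**Lemma 8.** The phase has $O(nSHL^2)$ sweeps.

*Proof.* Every sweep except the last stores a frame. By (7), there are at most $SH(1+\log_2(2H/\varepsilon))$ triples $(h,s,\lambda)$.

Fix a triple, and consider the quantity $|\det(u^1-u^0,\dots,u^n-u^0)|$ for its stored frame. It equals $\varepsilon^n$ for the first frame. By Cramer's rule, each replacement multiplies it by $|\xi_\ell|>2$. By Hadamard's inequality and Lemma 7, it never exceeds $(2H\sqrt n)^n$. So at most $1+n\log_2(2H\sqrt n/\varepsilon)$ frames are ever stored for this triple. ∎

**Lemma 9.** With probability at least $1-\delta\varepsilon$, the following hold throughout the phase.

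- (E1) All confidence intervals are valid.
- (E2) Every wait for a successful episode, or for one draw of $\sigma_{1,s_1}$ in step 3, lasts at most $2L/q$ episodes. Here $q$ is the probability of the awaited event in one episode.
- (E3) In step 3, put $\Delta=\Gamma/(5SH)$. Every blocked pair with $p_{h,s}\gamma_{h,s}\ge\Delta$ has $\hat p_{h,s}\gamma_{h,s}>\Delta/2$. Every blocked pair with $p_{h,s}\gamma_{h,s}<\Delta/4$ has $\hat p_{h,s}\gamma_{h,s}<\Delta/2$.

*Proof.* An arm and the certificates that define $Y_i$ and $Z$ are fixed before the arm is sampled. The success of an episode is decided before the joint action at step $h$ is drawn. Given the past at the creation of the arm, its samples are therefore an initial segment of an i.i.d. sequence with the law described in Section 3.

The variable $Y_i\mathbf 1\{a_i=b\}$ lies in $[0,2H]$. It has mean $x_i(b)Q_i^x(b)$ and variance at most $4H^2x_i(b)$. For fixed $N$, Bernstein's inequality shows that with probability at least $1-2e^{-L}$, the error of the estimate of $Q_i^x(b)$ is at most
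$$2H\left(\sqrt{\frac{2L}{Nx_i(b)}}+\frac{2L}{3Nx_i(b)}\right).$$
When $Nx_i(b)\ge L$, this is at most $5H\sqrt{L/(Nx_i(b))}$. By Hoeffding's inequality, each interval for $z^x$ also fails with probability at most $2e^{-L}$.

The executed policy does not change during a wait. Each waiting time is thus geometric, and it exceeds $2L/q$ with probability at most $e^{-L}$.

For (E3), fix a blocked pair. The quantity $M\hat p_{h,s}\gamma_{h,s}/(2H)$ is a sum of $M$ independent variables in $[0,1]$, and $M\Delta/(2H)\ge12L$. By the multiplicative Chernoff bounds, the first implication fails with probability at most $e^{-12L/8}$, and the second with probability at most $e^{-L}$.

By Lemmas 6 and 8, and because each request has price at least $\varepsilon$, the number of events above is bounded by a fixed polynomial in $n,A,S,H,L$ and $1/\varepsilon$. A union bound concludes the proof if $C_0$ is large enough. ∎

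We next show that an insertion preserves the certificate of the host.

**Lemma 10.** Assume (E1). In every sweep, $(v_{h,s},\gamma_{h,s})$ certifies $\sigma_{h,s}$ for all $(h,s)$. Every plan obtained by an insertion is certified by the pair $(v_{1,s_1},\Gamma)$ of its host.

*Proof.* We argue by induction on the order in which plans are created. We include in the induction the claim that $(u^\ell,\lambda)$ certifies $\rho^\ell$ in every frame.

Lemma 4 covers the plans of solved pairs and of requests. Let a request have plan $\sigma$, certificate $(v,\gamma)$ and level $\lambda$. Let $u$ be $v$ or $v+\varepsilon e_\ell$. Clearly $U_i(\sigma)\le u_i$. If $\lambda\ge\gamma+\varepsilon$, then $V_i(\sigma)\ge v_i-\gamma\ge u_i-\lambda$. Otherwise $\lambda=2H\ge u_i$, and $V_i(\sigma)\ge0\ge u_i-\lambda$. So $(u,\lambda)$ certifies $\sigma$, which proves the claim for candidate frames. Lemma 3(b) then covers the plans of blocked pairs.

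If the request fits, Lemma 3(b) shows that the plan (8) is certified by $(\bar u,\lambda)$. This is the certificate that the host has at $(h,s)$. We apply the second part of Lemma 4 to the solved pairs of the host at steps $h-1,\dots,1$ in turn. Each of them keeps its certificate. The other blocked pairs keep theirs because their plans are unchanged. ∎

It remains to show that a host reaches its pair often enough.

**Lemma 11.** Assume (E1)–(E3). The host of a stored frame for $(h,s,\lambda)$ satisfies
$$p_{h,s}\,\lambda\ge\frac\Gamma{20SH}.\tag{10}$$
The phase lasts $O(n^8A^9S^3H^5L^5/\varepsilon^2)$ episodes.

*Proof.* Consider a sweep that reaches step 3. By (6) and (E1), each solved pair satisfies
$$\gamma_{h,s}\le\varepsilon+\Big(1+\frac1H\Big)\mathbb E\big[\gamma_{h+1,s'}\big],$$
where $s'$ is the next state under $\sigma_{h,s}$. We unroll this inequality from $(1,s_1)$ until the first blocked pair or the end of the episode, and obtain
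$$\Gamma\le e\Big(H\varepsilon+\sum_{(h,s)\text{ blocked}}p_{h,s}\gamma_{h,s}\Big).$$
Since $\Gamma>6H\varepsilon$ and $1/e-1/6>1/5$, the sum exceeds $\Gamma/5$. Some blocked pair thus has $p_{h,s}\gamma_{h,s}\ge\Delta$. By (E3), the selected pair has $p_{h,s}\gamma_{h,s}\ge\Delta/4$. This is (10).

Now consider a granted request of price $w$. An insertion does not change the play before the first blocked pair. An episode is therefore successful with probability $q=\theta\,p_{h,s}\,\alpha\,\omega_K$, where $\theta$ and $p_{h,s}$ refer to the host. By (9) and (10), we have $\theta p_{h,s}\ge\varepsilon/(20S\lambda)$. By (5) and (7), we have $\lambda\le4Hw\,\omega_K$. Since $\alpha\ge1/(4n)$, it follows that
$$q\ge\frac{\varepsilon}{320\,nSHw}.$$

By (E2), the request takes $O(nSHLw/\varepsilon)$ episodes. By Lemma 6, one call to `PC` then takes $O(n^7A^9SH^3L^3/\varepsilon^2)$ episodes, and a sweep makes $SH$ calls. Since $\Gamma\le9H$, we have $M\le240SH^2L/\Gamma$. Step 3 thus takes at most $2LM/\theta=O(SHL^2/\varepsilon)$ episodes. Multiplying by the number of sweeps from Lemma 8 gives the result. ∎

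**Lemma 12.** If (E1) holds in all phases, then every policy executed in the phase of accuracy $\varepsilon$ has gap at most $13H\varepsilon$.

*Proof.* The fallback has a certificate with slack at most $12H\varepsilon$. In the first phase, $((H,\dots,H),H)$ is such a certificate. In later phases, this follows from Lemma 10 and from the test that ended the previous phase, whose accuracy was $2\varepsilon$.

Every executed policy has the form (9), and by Lemma 10 the plan $\pi$ there has a certificate with slack $\Gamma$. By Lemma 3, the gap is at most $12H\varepsilon+\theta\Gamma=13H\varepsilon$. ∎

**Theorem 13.** There is an absolute constant $C$ such that the following holds for every Markov game and every $\delta\in(0,1)$. Let $\iota_t=\log(2nASHt/\delta)$. With probability at least $1-\delta$, the policies executed by `HP` satisfy
$$\operatorname{Gap}(\pi_t)\le C\sqrt{\frac{n^8A^9S^3H^7\,\iota_t^5}{t}}\qquad\text{for all }t\ge1,$$
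and consequently
$$R(T)\le2C\sqrt{n^8A^9S^3H^7\,\iota_T^5\;T}\qquad\text{for all }T\ge1.$$

*Proof.* The accuracies of the phases sum to less than one. By Lemma 9, the events (E1)–(E3) therefore hold in all phases with probability at least $1-\delta$. We work on this event.

Let episode $t$ belong to the phase with parameters $\varepsilon$ and $L$. By Lemma 12, $\operatorname{Gap}(\pi_t)\le13H\varepsilon$. If $\varepsilon\le t^{-1/2}$, the first bound follows at once. Otherwise $L\le C_0\iota_t$. Summing the bound of Lemma 11 over this phase and the earlier ones gives
$$t=O\big(n^8A^9S^3H^5\iota_t^5/\varepsilon^2\big).$$
Solving for $\varepsilon$ proves the first bound. The second follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

Gaps never exceed $H$, so the choice $\delta=1/(2T)$ gives a bound of the same order on $\mathbb E[R(T)]$. This matches the lower bound of Section 4.1 in its dependence on $T$, up to logarithms.

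**Computation.** `HP` never enumerates the joint actions. The maximum of an affine function over $\mathcal D$ separates into $nA$ maxima of $A$ terms each. Lines 3, 4, 5 and 7 of `PC` are therefore linear programs of polynomial size. Plans are stored with pointers to their continuations, and Lemmas 6 and 8 bound their total size. Between two consecutive episodes, at most two sweeps are involved. The number of arithmetic operations and linear programs per episode is thus polynomial in $n,A,S,H$ and $L$.

## 5 Discussion

We showed that a mediator can learn a correlated equilibrium of an unknown Markov game at the rate $t^{-1/2}$ while playing equally close to equilibrium in every episode, with polynomial dependence on all parameters.

The comparison with Shang et al. (2020) explains why the $T^{2/3}$ barrier disappears. In their model, an arm of constant price may have to be estimated to high accuracy, because it determines the benchmark of one coordinate. In a game, every mixed deviation has an arm against which it gains exactly zero, whatever the payoffs are. The optimistic gain of that arm at the center of the ellipsoid is then only a confidence width. Either the price of the arm is comparable to this width, or the arm already gives a cut and needs no more samples.

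The result has three limitations.

1. The polynomial is large, and we have not optimized it. Our bound improves on the $T^{2/3}$ bound obtained from V-learning only once $T$ exceeds a polynomial in $n,A,S,H$.
2. The algorithm is centralized and correlates the players. Some correlation is unavoidable, because finding an approximate Nash equilibrium takes a number of queries exponential in $n$ (Rubinstein, 2016).
3. For $H>1$ our policies have memory within an episode, as does the output of V-learning. The mixture (8) relies on this memory, since its components have different continuations. We make no claim about algorithms that are restricted to Markov policies when $H>1$.

It would be interesting to determine the optimal dependence on $n$ and $A$, and to find out whether the pricing argument extends to large state spaces.

## References

Abreu, D., Pearce, D., and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*.

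Agarwal, A., Foster, D. P., Hsu, D., Kakade, S. M., and Rakhlin, A. (2011). Stochastic convex optimization with bandit feedback. *NeurIPS*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*.

Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*.

Awerbuch, B. and Kleinberg, R. (2004). Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*.

Bland, R. G., Goldfarb, D., and Todd, M. J. (1981). The ellipsoid method: A survey. *Operations Research*.

Cui, Q., Zhang, K., and Du, S. S. (2023). Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. arXiv:2302.03673.

Daskalakis, C., Golowich, N., and Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.

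Erez, L., Lancewicki, T., Sherman, U., Koren, T., and Mansour, Y. (2023). Regret minimization and convergence to equilibria in general-sum Markov games. *ICML*.

Fiegel, C., Ménard, P., Kozuno, T., Valko, M., and Perchet, V. (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.

Gai, J. and Shi, L. (2026). Taming the curses of multiagency in robust Markov games with large state space through linear function approximation. arXiv:2605.03125.

Hait, S., Li, P., Luo, H., and Zhang, M. (2026). Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.

Hart, S. and Schmeidler, D. (1989). Existence of correlated equilibria. *Mathematics of Operations Research*.

Jin, C., Liu, Q., Wang, Y., and Yu, T. (2021). V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.

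Liu, Q., Yu, T., Bai, Y., and Jin, C. (2021). A sharp analysis of model-based reinforcement learning with self-play. *ICML*. arXiv:2010.01604.

Mansour, Y., Slivkins, A., and Syrgkanis, V. (2015). Bayesian incentive-compatible bandit exploration. *EC*.

Mao, W. and Başar, T. (2023). Provably efficient reinforcement learning in decentralized general-sum Markov games. *Dynamic Games and Applications*.

Papadimitriou, C. H. and Roughgarden, T. (2008). Computing correlated equilibria in multi-player games. *Journal of the ACM*.

Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.

Shang, X., Shao, H., and Qian, J. (2020). Stochastic bandits with vector losses: Minimizing $\ell^\infty$-norm of relative losses. arXiv preprint.

Shapley, L. S. (1953). Stochastic games. *Proceedings of the National Academy of Sciences*.

Song, Z., Mei, S., and Bai, Y. (2022). When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*. arXiv:2110.04184.

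Wang, Y., Liu, Q., Bai, Y., and Jin, C. (2023). Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. arXiv:2302.06606.
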